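# The Value of Each Stage of Recursive Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss-proportional subsampling uses a cheap hypothesis to decide which examples reach an expensive learner, and the step can be repeated. We determine, up to logarithmic factors, the minimax excess classification risk of $k$ sampling stages, for every fixed $k$, every risk of the cheap hypothesis, and every noise level. With $m$ retained examples, $e^d$ hypotheses and no noise, the rate from scratch is $(d/m)^{\lceil k/2\rceil}$ until the full-data rate is reached, so every second stage gains nothing. With noise the hierarchy becomes longer and its exponents become fractional. The lower bound allows arbitrary sampling probabilities and an arbitrary final learner.

## 1 Introduction

When a labeled data set is too large for the learner one wants to run, the learner receives a subsample. Mineiro and Karampatziakis (2013) proposed keeping each example with probability proportional to the loss of a cheap *compressing hypothesis*, subject to a minimum probability. Suppose that hypothesis has risk $R$, the final class has $e^d$ members, and $m\ge 2Rn$ of the $n$ examples are kept. Their excess risk bound is then of order
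$$\sqrt{d/n}+\sqrt{Rd/m}+(d/m)^{3/4}.$$
They interpret the sampling rate $R$ as a threshold for lossless compression. They also remark that the method can be applied recursively, though they expect the first step to deliver much of the practical gain.

We ask how much recursion can achieve in the worst case. At each stage, the learner may choose any retention probabilities based on the subsamples it has already received. The answer depends on the number of stages in an irregular way. The threshold $R$ is correct for one stage, while a second stage can lower it to $R^2$. Without noise, stages help only in pairs. With noise, reaching the best possible excess risk takes about half as many stages again as reaching the noise level.

### 1.1 Relation to Prior Work

Repeated filtering of a data source goes back to Schapire (1990) and Freund (1995). Our upper bound in the noiseless case without a compressing hypothesis is the one given by Freund's boosting by majority. The optimality of that algorithm is known against an adversarial weak learner. Our lower bound holds when the learner knows the class, sees the examples, and processes them as it pleases.

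Trade-offs between rounds and examples have been studied in other models. Kane et al. (2019) show that learning half-planes to error $\delta$ in $r$ rounds of two-party communication requires about $\delta^{-1/r}$ examples. Haghtalab et al. (2025) determine the round trade-off of realizable multi-distribution learning up to a factor of two in the exponent. Like theirs, our hard instances use geometrically spaced scales. In our model we obtain the exact exponents, including under noise.

With noise level $\nu$, the term $\nu\sqrt{d/m}$ is familiar from active learning (Kääriäinen, 2006; Beygelzimer et al., 2009). Balcan and Hanneke (2012) attain it with sequential class-conditional queries, and Hanneke (2025) attains it as the leading term with label queries. In both settings the unlabeled data are visible. Our contribution is the additional cost of having only $k$ stages. Lemma 3 extends the reduction of Balcan and Hanneke, and our scheme shares Hanneke's idea of learning separately on a small difficult region.

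Two other ingredients are borrowed. Random lines over finite fields are a standard source of hardness for statistical queries (Feldman, 2017). The asymmetric vote in Lemma 5 follows the trade-off between the two kinds of mistakes studied by Helmbold et al. (2000). Finally, Fithian and Hastie (2014) and Kolossov et al. (2024) give asymptotic analyses of subsampling guided by a preliminary model in parametric problems.

### 1.2 Contributions

We construct distributions on which no $k$-stage scheme can exploit the useful examples in time. The construction yields a lower bound in terms of the budget, the noise level and the risk of the compressing hypothesis.

We give a scheme that matches the bound throughout the parameter range, up to logarithmic factors.

## 2 Derivation of the Rate

We first explain the rate informally. Write $\epsilon=d/m$, and suppose the compressing hypothesis always predicts 0, so the positive examples have mass at most $R$. A stage that spends its budget on examples of total mass $a$ resolves structure down to mass about $\epsilon a$.

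### 2.1 Hiding Behind Heavier Examples

Place two clusters with the same label on random lines in a large finite plane. Until a line is known, any sampling rule passes almost the same fraction of each cluster. If one cluster is lighter by a factor $\epsilon$, the other exhausts the budget. The heavy cluster is then discovered and can be excluded, but a stage has been spent.

A chain of $s$ positive clusters, which we call *screens*, can therefore hide a positive *patch* of mass $\epsilon^sR$ for $s$ stages. Inside the patch we place negative clusters, called *holes*, of masses $\epsilon,\ldots,\epsilon^t$. The search for holes cannot start until the patch is found. After $s+t$ stages the last hole is still unknown, and the learner must misclassify either that hole or the patch. This costs $\min\{\epsilon^sR,\epsilon^t\}$.

### 2.2 Decoy Patches

If the best hypothesis may have risk $\nu$, there is room for $N=\nu/\beta$ patches of mass $\beta$. Most are decoys, which differ from a genuine patch only in their last hole. The learner must divide its budget among them, so successive holes need only shrink by a factor $N\epsilon$. Equating the mass $\epsilon(N\epsilon)^{t-1}$ of the last hole with $\beta$ gives
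$$\beta=\epsilon\,\nu^{1-1/t}.$$
When $t=1$, a larger error can be forced by making the last stage estimate a small bias. These examples and their mirror images turn out to account for the whole dependence on $k$.

### 2.3 The Minimax Rate

The data $(X_1,Y_1),\ldots,(X_n,Y_n)$ are i.i.d. from a distribution $D$ on $\mathcal X\times\{0,1\}$, and $L(h)=D\{h(x)\ne y\}$. Fix a finite class $\mathcal H$, a compressing hypothesis $\tilde h\in\mathcal H$, and $0\le\nu\le R\le1$. Call $D$ *admissible* if $L(\tilde h)\le R$ and $\min_{\mathcal H}L\le\nu$.

**Definition 1 (Sampling scheme).** A $k$-stage scheme knows $\mathcal H,\tilde h,R,\nu$ and the loss of $\tilde h$ on every example. At stage $r$ it chooses functions $P_{r,1},\ldots,P_{r,n}:\mathcal X\times\{0,1\}\to[0,1]$, using its own randomness and everything seen so far. Each example $l$ is retained independently with probability $P_{r,l}(X_l,Y_l)$, and the retained examples are shown to the scheme with their indices. After stage $k$ it outputs any classifier $\hat h$. It has *budget* $m$ if the expected total number of retentions is at most $m$ for every admissible $D$.

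Loss-proportional subsampling followed by empirical risk minimization (ERM) is a one-stage scheme. Define
$$\mathcal E_k=\sup_{\mathcal X,\mathcal H,\tilde h:\ \ln|\mathcal H|\le d}\ \ \inf_{\text{schemes of budget }m}\ \ \sup_{D\text{ admissible}}\Big(\mathbb E L(\hat h)-\min_{\mathcal H}L\Big).$$
The rate is expressed through
$$
\begin{aligned}
\Phi_1(A,c)&=\min\Big\{c,\ \epsilon A+\sqrt{\epsilon A\min(c,\nu)}\Big\},\\
\Phi_t(A,c)&=\min\Big\{c,\ \epsilon^tA+\epsilon A^{1/t}\nu^{1-1/t}\Big\}\qquad(t\ge2),\\
\Psi_k(a,b)&=\max_{1\le t\le k}\max\Big\{\Phi_t(a,\epsilon^{k-t}b),\ \Phi_t(b,\epsilon^{k-t}a)\Big\}.
\end{aligned}
$$
The symbols $\lesssim,\gtrsim,\asymp$ hide factors $C(\ln n)^C$, where $C$ depends only on $k$.

**Theorem 1.** *Fix $k\ge1$. For $n\ge2$, $\,30k\ln n\le d\le m\le n$ and $0\le\nu\le R\le1$,*
$$\mathcal E_k\asymp\min\Big\{R,\ \ \frac dn+\sqrt{\frac{\nu d}{n}}+\nu\sqrt\epsilon+\Psi_k(1,R)\Big\}.$$

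The proof is in the appendix. The first two terms of the sum are the full-data rate. The third is the cost of the budget, and the fourth is the cost of having only $k$ stages.

## 3 Examples

### 3.1 Only the compressing hypothesis is known to be good

Taking $\nu=R$ gives the assumptions of Mineiro and Karampatziakis. Theorem 1 becomes
$$\mathcal E_1\asymp\min\Big\{R,\sqrt{Rd/m}\Big\},$$
$$\mathcal E_k\asymp\min\Big\{R,\ \sqrt{Rd/n}+R\sqrt{d/m}+R^{1-1/k}\,d/m\Big\}\qquad(k\ge2).$$
Consider their target of excess risk $\sqrt{d/n}$, with $R$ well above that target. For one stage, the necessary and sufficient budget is $m\asymp Rn$. Their threshold therefore holds for every choice of sampling probabilities, even if the sampler knows the final class. For $k\ge2$ stages the budget is
$$m\asymp R^2n+R^{1-1/k}\sqrt{dn}.$$

### 3.2 No noise

In the remaining examples, $n$ is a sufficiently large power of $m$ that the full-data terms are negligible. If $\nu=0$ and $R=\epsilon^i$ for an integer $i\ge0$, then
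$$\mathcal E_k\asymp\epsilon^{\max\{i,\ \lceil(k+i)/2\rceil\}}.$$
Starting from scratch ($i=0$), two stages are no better than a uniform subsample, while three stages square its error. Reaching risk $\epsilon^i$, for $i\ge1$, takes $2i-1$ stages. Yet being handed an arbitrary hypothesis of that risk saves only $i$ stages on the way to a higher power of $\epsilon$.

### 3.3 Small noise

Let $R=1$ and $\nu=\epsilon^j$ for an integer $j\ge1$. Then $\mathcal E_k\asymp\epsilon^{e(k)}$, where
$$e(k)=\begin{cases}\lceil k/2\rceil,&k\le2j,\\[2pt] j+1-\dfrac{j}{k-j},&2j\le k\le3j,\\[6pt] j+\tfrac12,&k\ge3j.\end{cases}$$
The noise level is reached after $2j-1$ stages, but the limiting exponent requires exactly $3j$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $\nu=\epsilon$ | 1 | 1 | 3/2 | 3/2 | 3/2 | 3/2 | 3/2 | 3/2 | 3/2 |
| $\nu=\epsilon^2$ | 1 | 1 | 2 | 2 | 7/3 | 5/2 | 5/2 | 5/2 | 5/2 |
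| $\nu=\epsilon^3$ | 1 | 1 | 2 | 2 | 3 | 3 | 13/4 | 17/5 | 7/2 |
| $\nu=0$ | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 4 | 5 |

*Table 1. The optimal exponent of $d/m$ after $k$ stages.*

## 4 Conclusion

For binary classification, Theorem 1 gives the worst-case value of every additional sampling stage. It concerns fixed $k$, and we have not optimized its logarithmic factors. The matching scheme uses knowledge of $\mathcal H$ and $\nu$, outputs a piecewise combination of hypotheses, and is not claimed to be computationally efficient. Samplers that compute further aggregate statistics of the full data between stages fall outside Definition 1.

## 5 Appendix (Proofs)

We use two standard inequalities, valid for $x>0$. The first is a form of Bernstein's inequality (Boucheron et al., 2013). The second is Markov's inequality for the supermartingale $\exp\sum_l(\mu_l/2-I_l)$.

**Theorem 2.** *If $U$ is binomial with mean $\mu$, then $|U-\mu|\le\sqrt{2\mu x}+x$ with probability at least $1-2e^{-x}$.*

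**Theorem 3.** *If $I_1,\ldots,I_n$ are adapted indicators with conditional means $\mu_l$, then $\sum_l\mu_l\le2\sum_lI_l+2x$ with probability at least $1-e^{-x}$.*

Put $\eta=d/n$. Constants in $O(\cdot)$ may depend on $k$. In the lemmas, $n$ exceeds a constant depending on $k$.

### 5.1 Lower bound

Let $K=k(k+1)$, and define $\alpha$ by $(2K+8)\sqrt{3K\alpha}=0.01$. Set
$$g=\lfloor d/(30k\ln n)\rfloor,\qquad\theta=\alpha g/m.$$
Then $\theta\le\alpha$ and $\theta\asymp\epsilon$. Choose a prime $q\in[n^4,2n^4]$.

A *line* is an affine map $f:\mathbb F_q\to\mathbb F_q$. A uniformly random line has uniform, pairwise independent values. Hence, for $\psi:\mathbb F_q^2\to[0,1]$,
$$\operatorname{Var}\Big(\frac1q\sum_\xi\psi(\xi,f(\xi))\Big)\le\frac1q.\tag{1}$$

Our distributions are finite mixtures. Each component $C$ has a fixed label and a fixed mass $\mu(C)$. Its law $\sigma_C$ on $\mathcal X$ depends on some of a family of independent random *parameters*.

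For the analysis we give each component a *release time* $\tau(C)$, equal to 1 unless stated otherwise. The *censored run* uses the same data and coins as the real run, but at stage $r$ it withholds retained examples from components with $\tau>r$. A *leak* occurs if an example has to be withheld. The two runs agree until the first leak.

A parameter is *hidden at stage $r$* if every component depending on it has $\tau\ge r$. We say that $C'$ *masks* $C$ at stage $r$ if:

- $\tau(C')\le r$, and the two components have the same label;
- $\sigma_C$ and $\sigma_{C'}$ have the same average over the parameters hidden at stage $r$;
- the variance of $\int\psi\,d\sigma_{C'}$ over those parameters is at most $1/q$ for every $[0,1]$-valued $\psi$.

**Lemma 1.** *Suppose there are at most $K$ pairs $(r,C)$ with $r\le k$ and $r<\tau(C)$, and each has a mask $C'$. Let $m(C')$ be the expected number of retentions from $C'$ in the real run, and put*
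$$\delta=\sum_{(r,C)}\frac{\mu(C)}{\mu(C')}\big(m(C')+1\big).$$
*Then $\Pr(\text{leak})\le(2K+8)\sqrt\delta$. The same bound holds conditionally on a parameter $\omega$ that is hidden at all $k$ stages, provided fixing $\omega$ does not change the averaged laws in the definition of a mask.*

*Proof.* Assume $\delta\le1$. Let $\mathcal F_r$ be generated by the labels, the scheme's own randomness, the censored history before stage $r$, and the parameters not hidden at stage $r$.

Fix such a history. It determines the sampling functions through stage $r$, and its likelihood factors over the examples. An example already shown contributes a factor involving only components with $\tau<r$. An example $l$ not yet shown contributes
$$Z_l=\sum_{E\text{ with label }Y_l}\mu(E)\int\prod_{\tau(E)\le r'<r}(1-P_{r',l})\,d\sigma_E.$$
The integral equals 1 when $\tau(E)\ge r$. Thus no factor depends on a hidden parameter, and the hidden parameters are independent of $\mathcal F_r$.

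Given $\mathcal F_r$ and all parameters, the unshown examples are independent. If $E$ has label $Y_l$, the probability that unshown example $l$ comes from $E$ and is retained for the first time at stage $r$ is
$$\frac{\mu(E)}{Z_l}\int P_{r,l}\prod_{r'<r}(1-P_{r',l})\,d\sigma_E.\tag{2}$$

Fix a pair $(r,C)$ and put $w=\mu(C)/\mu(C')\le\delta$. Let $U$ count first retentions from $C'$ at stage $r$ of the censored run, and let $\bar U=\mathbb E[U\mid\mathcal F_r]$. By (2), the conditional expected number of first retentions from $C$ is $w\bar U$. If $C'$ depends on a hidden parameter, then $\tau(C')=r$, so $Z_l\ge\mu(C')$. Whether or not it does, it follows that
$$\operatorname{Var}(U\mid\mathcal F_r)\le\bar U+n^2/q\le\bar U+1.$$

Let $r^*$ be the first stage at which some pair has $w\bar U>\sqrt\delta$, or $k+1$ if there is none. The first leak is always a first retention. Hence a leak before stage $r^*$ has probability at most $K\sqrt\delta$, and this also holds given $\omega$.

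For a pair with $w\bar U>\sqrt\delta$ we have $\bar U\ge1$. Chebyshev's inequality gives
$$\Pr(U<\bar U/2\mid\mathcal F_r)\le8/\bar U\le8w/\sqrt\delta.$$
If instead $U\ge\bar U/2$ and there was no earlier leak, the real run retains at least $\sqrt\delta/(2w)$ examples of $C'$. By Markov's inequality this has probability at most $2w\,m(C')/\sqrt\delta$. Summing over pairs gives $\Pr(r^*\le k)\le(K+8)\sqrt\delta$.

Finally, $r^*$ is $\mathcal F_k$-measurable and so independent of $\omega$. Adding the probability of a leak before $r^*$ proves both claims. ∎

**Conventions for the constructions.** Let $(A,B)$ be $(1,R)$ or $(R,1)$, and let $\tilde h$ be the constant 0 or 1, respectively. The domain consists of $g$ disjoint *groups* with independent parameters, together with a point $\star$. A component of *weight* $w$ has mass $w/(5g)$. In each group, label 0 will have total weight at most $2A$ and label 1 at most $3B$. The remaining mass goes to $\star$, where the label and all hypotheses agree with $\tilde h$. Thus $L(\tilde h)\le R$.

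The class consists of $\tilde h$ and all combinations of at most $2q^{2k+2}$ rules per group. Therefore $\ln|\mathcal H|\le30kg\ln n\le d$.

Each construction supplies $h\in\mathcal H$ with $L(h)\le L_0+\kappa$ and $L_0\le\nu$. Here $\kappa\ge0$ accounts for accidental intersections with lines, and $\mathbb E\kappa\le(k+1)/q$. Moving at most $\kappa$ of the mass misclassified by $h$ to $\star$ makes the distribution admissible. Under the natural coupling, this changes the data with probability at most $n\kappa$.

We may therefore analyze the unmodified mixture. On it, any scheme of budget $m$ makes at most $m+kn^2\mathbb E\kappa\le2m$ retentions in expectation. The scheme's worst admissible excess risk is at least $\mathbb E[L(\hat h)-L_0]-O(n^{-3})$.

**Lemma 2.** *Let $1\le t\le k$ and $s=k-t$. Suppose $\beta>0$ and the integer $N\ge1$ satisfy*
$$N\theta\le\alpha,\qquad\beta\le B\theta^s,\qquad\beta\le A\theta(N\theta)^{t-1},$$
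*and either $N=1$ or $N\beta\le\nu$. Then $\mathcal E_k\ge\beta/10-O(n^{-3})$.*

*Proof.* A group is a copy of $\mathbb F_q^3$ with coordinates $(\xi,u,v)$. Draw independent lines $e_r,f_j,f_{jp}$ for $r\le s$, $j\le N$ and $p\le t$. Declare each $j$ *genuine* independently with probability $1/N$. The components are as follows, with unconstrained coordinates uniform.

| Component | Label | Weight | Constraint |
|---|---|---|---|
| background | 0 | $A$ | none |
| screen $r$ | 1 | $B\theta^{r-1}$ | $u=e_r(\xi)$ |
| patch $j$ | 1 | $\beta$ | $u=f_j(\xi)$ |
| hole $(j,p)$, $p<t$ | 0 | $A\theta(N\theta)^{p-1}$ | $u=f_j(\xi)$, $v=f_{jp}(\xi)$ |
| hole $(j,t)$ | 0 | $\beta$ | $u=f_j(\xi)$; also $v=f_{jt}(\xi)$ if $j$ is genuine |

The weight conventions hold because $N\theta\le\alpha$ and $N\beta\le B$.

A rule specifies $s$ lines and predicts 1 when $(\xi,u)$ lies on one of them. It may also specify one patch line and $t$ hole lines. It then additionally predicts 1 when $(\xi,u)$ lies on the patch line and $(\xi,v)$ lies on none of the hole lines. Elsewhere it predicts 0.

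Let $h$ use the true screens and, in each group that has one, the first genuine patch with its holes. Apart from accidental intersections, $h$ errs only on the unused patches. Their total mass $L_0$ is zero if $N=1$ and at most $\nu$ otherwise. A group has a genuine patch with probability at least $1-1/e$, so
$$\mathbb EL_0\le\tfrac\beta5\,(N-1+1/e).\tag{3}$$

Fix a group and an index $j$. In that group, release screen $r$ at time $r$, patch $j$ at time $s+1$, and hole $(j,p)$ at time $s+1+p$. By (1), we have the following masks.

- At stage $r\le s$, screen $r$ masks the later screens and patch $j$. The averaged laws are uniform on the group, and the mass ratios are at most $\theta$.
- At stage $r\le s+1$, the background masks the holes of $j$, because $f_j$ is hidden. The ratios are at most $\theta$.
- At stage $s+1+p$ with $1\le p<t$, hole $(j,p)$ masks the later holes of $j$. The averaged laws are uniform on $\{u=f_j(\xi)\}$, and the ratios are at most $N\theta$.

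These averaged laws are the same whether or not $j$ is genuine. Averaged over groups and indices, each term of $\delta$ is at most $\theta(2m/g+1)$ or $N\theta(2m/(gN)+1)$, hence at most $3\alpha$. By Lemma 1 and Jensen's inequality, the average of $\Pr(\text{leak}\mid j\text{ genuine})$ is at most $0.01$.

Let $\Delta$ be the probability that $\hat h=1$ under patch $j$, minus that probability under hole $(j,t)$. The weight misclassified in these two components is $\beta(1-\Delta)$. If $j$ is not genuine, then $\Delta=0$. If it is genuine, the censored output does not depend on $f_{jt}$, so its $\Delta$ has mean zero. The real output therefore satisfies
$$\mathbb E\Delta\le\tfrac2N\Pr(\text{leak}\mid j\text{ genuine}).$$
Summing over groups and indices gives $\mathbb EL(\hat h)\ge\frac\beta5(N-0.02)$. Subtract (3). ∎

**Lemma 3.** *Let $\nu>0$ and $c_0=\min\{\nu,B\theta^{k-1}\}$. Then*

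*(a)* $\ \mathcal E_k+n^{-3}\gtrsim\min\{c_0,\sqrt{\epsilon Ac_0}\}$;

*(b)* $\ \mathcal E_k+n^{-3}\gtrsim\min\{\nu,\ \nu\sqrt\epsilon+\sqrt{\nu\eta}\}$.

*Proof.* Choose
$$\begin{array}{lllll}
\text{(a)}& s=k-1,& c=c_0,& M=\min\{n,\lfloor A/c\rfloor\},& T=2000m/(gM);\\
\text{(b)}& s=0,& c=\nu,& M=1,& T=100\min\{m,n\nu\}/g.
\end{array}$$
In both cases let $\gamma=\min\{1/2,\,1/(4\sqrt T)\}$.

A group has points $(j,z,\xi,u)\in[M]\times\{\pm1\}\times\mathbb F_q^2$. Draw lines $e_r$, signs $\zeta_j$ and an index $J\in[M]$ uniformly. The components, again with unconstrained coordinates uniform, are:

- screens $r\le s$, with label 1, weight $B\theta^{r-1}$, and $u=e_r(\xi)$;
- *bins* $j\le M$, with label 0, weight $c$, first coordinate $j$, and $\mathbb Ez=\gamma\zeta_j$;
- one patch, with label 1, weight $c$, and first coordinate $J$.

A rule predicts 1 exactly on $s$ lines and on one value of $(j,z)$.

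Let $\Delta=-2\mathbb E[z\hat h]\in[-1,1]$, with the expectation taken under the patch. The weight that $\hat h$ misclassifies in the patch and bin $J$ is $c-c\gamma\zeta_J\Delta/2$. The rule using the true screens and $(J,-\zeta_J)$ gives $L_0=(c-c\gamma/2)/5\le\nu$. We show that $\mathbb E[\zeta_J\Delta]\le1/2$ on average over groups. This gives $\mathbb E[L(\hat h)-L_0]\ge c\gamma/20$, which implies both claims.

Implement retention by comparing $P_{r,l}$ with independent uniform variables. Say that a bin example is *probed* at the first stage where it would be retained for at least one value of its coordinate $z$. Until then, its $z$ has no effect on the run. Each value of $z$ has probability at least $1/4$, so a probe causes a retention with conditional probability at least $1/4$. The expected total number of probed examples is therefore at most $8m$.

Let $S$ be the number probed in bin $J$ of a given group. Generate their $z$ values from an i.i.d. sequence, in order of probing. Given all randomness other than this sequence and $\zeta_J$, the variable $\Delta\mathbf 1\{S\le T\}$ is a function of the first $\lfloor T\rfloor$ entries. The Kullback–Leibler divergence per entry between the two signs is $\gamma\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2$. By Pinsker's inequality,
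$$\mathbb E[\zeta_J\Delta]\le\gamma\sqrt{2T}+\Pr(S>T)\le0.36+\Pr(S>T).$$
It remains to bound the average of $\Pr(S>T)$ by $0.14$.

In case (b), the average of $\mathbb ES$ is at most $\min\{8m,n\nu\}/g$, and Markov's inequality suffices.

In case (a), release the group's screen $r$ at time $r$ and its patch at time $k$. At each stage $r<k$, the index $J$ is hidden, and screen $r$ masks the later screens and the patch with ratios at most $\theta$. As before, the average leak probability is at most $0.01$. The average probability that more than $100m/g$ examples of the group are probed is at most $0.08$.

In the censored run, all $k$ sampling rules and all probe counts are independent of $J$. So the probability that this run probes at most $100m/g$ examples in the group, but more than $T$ in bin $J$, is at most $100m/(gMT)=0.05$. The three bounds sum to $0.14$. ∎

### 5.2 Upper bound

We may replace $\nu$ by $\max\{\nu,\eta\}$, since this subsection does not use $\nu\le R$. By the weighted AM–GM inequality, the expression in Theorem 1 changes by at most a constant factor. Put $\beta_0=\nu\sqrt\epsilon+\sqrt{\nu\eta}$, so that $\epsilon\nu+\eta\le\beta_0\le2\nu$.

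Let $h^*$ minimize $L$ over $\mathcal H$, and write $D_y(S)=D(S\times\{y\})$. A set $W\subseteq\mathcal X$ is a *cell of type $(a,b)$* if
$$D_0(W\cap\{h^*=0\})\le a,\qquad D_1(W\cap\{h^*=1\})\le b.$$
Its two labels then have masses at most $a+\nu$ and $b+\nu$. The *excess on $W$* of a classifier is the mass it misclassifies in $W$, minus that of $h^*$. A constant prediction achieves excess at most $\min\{a,b\}$.

The scheme makes at most $\Gamma=O((\ln n)^k)$ calls to the next two lemmas. Each call receives two fresh blocks of $n'=\lfloor n/(2\Gamma)\rfloor$ examples. With $m'=m/(8\Gamma)$, it retains examples of its cell with label $y$ with probability $p_y$, where
$$p_0=\min\Big\{1,\frac{m'}{n'(a+\nu)}\Big\},\qquad p_1=\min\Big\{1,\frac{m'}{n'(b+\nu)}\Big\}.$$
This costs at most $4m'$ in expectation. Put $\rho_y=d/(n'p_y)$. Then
$$\rho_0\lesssim\epsilon(a+\nu)+\eta,\qquad\rho_1\lesssim\epsilon(b+\nu)+\eta.$$

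Let $\hat D_y(S)$ be the number of retained first-block examples in $S\times\{y\}$, divided by $n'p_y$. Write $S_h=W\cap\{h=1\}$. Theorem 2 with $x=O(d)$ and a union bound give
$$|\hat D_y(S)-D_y(S)|=O\Big(\sqrt{\rho_yD_y(S)}+\rho_y\Big)\tag{4}$$
for all sets $S_h$ and $W\setminus S_h$. In particular, $\hat D_y(S)+\rho_y$ and $D_y(S)+\rho_y$ agree up to constants. Since $d\ge\ln n$, we can choose the constants so that each call fails with probability at most $n^{-3}$. The next three lemmas hold outside these failure events.

**Lemma 4.** *On a cell of type $(a,b)$, one stage achieves excess $\lesssim\Psi_1(a,b)+\beta_0$.*

*Proof.* By symmetry assume $a\ge b$, and let $\rho=\max\{\rho_0,\rho_1\}$.

If $\nu\le b$, minimize the estimated loss on $W$ over $\mathcal H$. By (4), the minimizer and $h^*$ both have loss $O(\nu+\rho)$ on $W$. Applying (4) again bounds the excess by $O(\sqrt{\rho\nu}+\rho)$.

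If $b<\nu$, consider the constant 0 and all $h$ with $\hat D_1(S_h)\le C(b+\rho)$. For a large enough constant $C$, this includes $h^*$. Among them minimize $\hat D_0(S_h)-\hat D_1(S_h)$, which estimates the loss up to an additive constant. The minimizer satisfies $\hat D_0(S_h)\le\hat D_1(S_h)$. The better of $h^*$ and 0 satisfies $D_0(S_h)\le D_1(S_h)\le b$. For these two classifiers all the relevant masses are $O(b+\rho)$, so (4) gives excess $O(\sqrt{\rho b}+\rho)$.

In both cases the excess is $\lesssim\epsilon a+\sqrt{\epsilon a\min(b,\nu)}+\beta_0$. If $b$ is smaller than this bound, predict 0 instead. ∎

**Lemma 5.** *Given a cell $W$ of type $(a,b)$ and $\lambda\ge2$, one stage finds $G\subseteq W$ with*
$$D_0(G)\lesssim\lambda(\epsilon a+\nu),\qquad D_1(S_{h^*}\setminus G)\lesssim\epsilon b+\nu/\lambda+\beta_0.$$

*Proof.* Let $V=\{h:\hat D_0(S_h)\le C(\nu+\rho_0)\}$ for a large enough constant $C$. By (4), $h^*\in V$, and every $h\in V$ has $D_0(S_h)=O(\nu+\rho_0)$.

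Give each member of $V$ weight 1, and go through the indices $l=1,\ldots,n'$ of the second block. Let $G_l$ be the set of points of $W$ where the hypotheses predicting 1 hold at least a fraction $1/\lambda$ of the weight before step $l$. If example $l$ was retained, has label 1, and lies outside $G_l$, double the weights of the hypotheses predicting 1 on it. By Markov's inequality, $D_0(G_l)=O(\lambda(\nu+\rho_0))$ for every $l$.

Let $M$ count the updates on which $h^*$ predicts 1, and let $M'$ count the others. Each update multiplies the total weight by at most $1+1/\lambda$. Hence
$$2^M\le e^d(1+1/\lambda)^{M+M'},\qquad\text{so}\qquad M\ln(4/3)\le d+M'/\lambda.$$
The examples counted by $M'$ are mistakes of $h^*$, so Theorem 2 gives $M'=O(n'p_1\nu+d)$. Step $l$ increments $M$ with conditional probability $p_1D_1(S_{h^*}\setminus G_l)$. Theorem 3 now gives
$$\frac1{n'}\sum_lD_1(S_{h^*}\setminus G_l)=O(\rho_1+\nu/\lambda).$$
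Let $G$ contain the points lying in at least half of the sets $G_l$. Both bounds pass to $G$ at the cost of a factor of two. ∎

**Lemma 6.** *On a cell of type $(a,b)$, $j\le k$ stages achieve excess $\lesssim\beta$, where $\beta=\Psi_j(a,b)+\beta_0$.*

*Proof.* We use induction on $j$, starting from Lemma 4. The function $\Psi_j$ is symmetric and nondecreasing, and $\Psi_j(xa,xb)\le x\Psi_j(a,b)$ for $x\ge1$. We may therefore suppress logarithmic factors in types. We also use
$$\Phi_t(A,c)\le\min\big\{c,\ \nu(y+y^{1/\max(t,2)})\big\},\qquad y=\epsilon^tA/\nu,\tag{5}$$
which is an equality for $t\ge2$.

Let $j\ge2$. Let $\Lambda\ge2$ be the least power of two with $\nu/\Lambda\le\beta_0$. Then $\Lambda\le2\sqrt n$ and $\nu/\Lambda\ge\beta_0/4$. In a single stage, apply Lemma 5 for $\lambda=2,4,\ldots,\Lambda$ to obtain sets $G_\lambda$. In the same stage, apply it with the labels exchanged to obtain sets $G'_\lambda$.

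Partition $W\setminus G_2$ by the least $\lambda$ for which a point lies in $G_\lambda$, with one more part for points in no such set. Partition $G_2$ in the same way using the sets $G'_\lambda$. Up to exchanging the labels, every part has type
$$(a,\ \epsilon b+\beta_0)\qquad\text{or}\qquad\big(\lambda(\epsilon a+\nu),\ \epsilon b+\nu/\lambda\big).$$
Indeed, a part outside $G_\Lambda$ has the first type, and a part inside $G_\lambda\setminus G_{\lambda/2}$ has the second. The part $G_2\cap G'_2$ has the second type with $\lambda=2$.

Every part also inherits type $(a,b)$. If $\nu/\lambda\le\epsilon b$, a part of the second type therefore has the first type. Otherwise it has type
$$(a',b')=\big(\lambda(\epsilon a+\nu),\ \min\{b,\nu/\lambda\}\big).$$
There are $O(\ln n)$ parts, and we process them in parallel. It suffices to achieve excess $\lesssim\beta$ on each in $j-1$ stages.

*Type $(a,\epsilon b+\beta_0)$.* If $\epsilon b\le\beta_0$, predict 0. Otherwise apply the induction hypothesis with type $(a,\epsilon b)$. The terms $\Phi_t(a,\epsilon^{j-t}b)$ of $\Psi_{j-1}(a,\epsilon b)$ already occur in $\Psi_j(a,b)$. The others are $\Phi_t(\epsilon b,c)$ with $c=\epsilon^{j-1-t}a$. By (5), these are at most $2\Phi_{t+1}(b,c)\le2\beta$.

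*Type $(a',b')$.* If $b'\le\beta$, predict 0. Otherwise $b>\beta$ and $\lambda<N$, where $N=\nu/\beta$. Since $\Phi_j(a,b)\le\beta<b$, equality in (5) gives $\epsilon^ja\le\nu N^{-j}$. Since $\beta\ge\nu\sqrt\epsilon$, we also have $\epsilon^{j-1}\le N^{-2(j-1)}\le N^{-j}$. Thus
$$\epsilon^{j-1}a'\le2\lambda\nu N^{-j}.$$
For $j\ge3$, (5) gives $\Phi_{j-1}(a',b')\le4\nu/N=4\beta$. For $j=2$, using $b'\le\nu/\lambda$,
$$\Phi_1(a',b')\le\epsilon a'+\sqrt{\epsilon a'b'}\le(2+\sqrt2)\beta.$$
Every other term of $\Psi_{j-1}(a',b')$ has second argument at most $\epsilon\nu$ or first argument at most $\nu$. Each is therefore at most $2\nu\sqrt\epsilon\le2\beta$. The induction hypothesis completes the proof. ∎

### 5.3 Proof of Theorem 1

*Upper bound.* Returning $\tilde h$ has excess risk at most $R$, which also settles the case of bounded $n$. Otherwise, add $\tilde h(x)$ modulo 2 to all labels and hypotheses. The whole domain becomes a cell of type $(1,R)$, and Lemma 6 applies.

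The total failure probability is at most $n^{-2}$. Each example belongs to at most one call, so failures add at most $n^{-2}$ to the expected excess and at most $1/n$ to the expected number of retentions. The budget used is at most $4m'\Gamma+1/n\le m$.

*Lower bound.* We begin with the classical argument of Ehrenfeucht et al. (1989). Take $g$ points, each of mass $\min\{R/g,1/(2n)\}$, and put the remaining mass on $\star$. Label the $g$ points uniformly at random, let $\mathcal H$ contain all their labelings, and let $\tilde h=0$. Each point is absent from the data with probability at least $1/2$. Hence $\mathcal E_k\gtrsim\min\{R,\eta\}$.

This proves the theorem when $R\le\eta$ or $n$ is bounded. Otherwise $\mathcal E_k\gtrsim\eta$, which absorbs the errors of order $n^{-3}$ in Lemmas 2 and 3. Together with Lemma 3(b), it gives
$$\mathcal E_k\gtrsim\eta+\sqrt{\nu\eta}+\nu\sqrt\epsilon.\tag{6}$$

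Fix $t\le k$ and $(A,B)\in\{(1,R),(R,1)\}$, and put $c=B\theta^{k-t}$. Since $\theta\asymp\epsilon$, it remains to show $\mathcal E_k\gtrsim\Phi_t(A,c)$. Lemma 2 with $N=1$ gives
$$\mathcal E_k\gtrsim\min\{c,\theta^tA\},\tag{7}$$
which suffices if $\nu=0$. Assume $\nu>0$.

Suppose $t=1$, and let $c_0=\min\{c,\nu\}$. If $c_0\le\epsilon A$, then (7) suffices. Otherwise $\Phi_1(A,c)\le2\sqrt{\epsilon Ac_0}\le2c_0$, and Lemma 3(a) applies.

Suppose $t\ge2$, and let $y=\theta^tA/\nu$, so that $\Phi_t(A,c)\asymp\min\{c,\nu(y+y^{1/t})\}$. If $y\ge1$, then (7) suffices. Otherwise set
$$N=\lceil y^{-1/t}\rceil,\qquad\beta=\min\{c,\nu/N\}\asymp\Phi_t(A,c).$$
If $N\theta>\alpha$, then $\beta\le\nu\theta/\alpha\le\nu\epsilon$, and (6) suffices. If $N\theta\le\alpha$, then
$$A\theta(N\theta)^{t-1}=\nu yN^{t-1}\ge\nu/N\ge\beta,$$
so Lemma 2 gives $\mathcal E_k\gtrsim\beta$. ∎
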